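# A short proof of asymptotic normality for the re-modeled post-Dantzig estimator under elliptical designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhu and Gai (2011) estimate the large coefficients of a non-sparse linear model, with $\log p\asymp n^{c_1}$, by a kernel adjustment after the Dantzig selector. We give an elementary proof of their asymptotic normality theorem, in a corrected form. Their identifiability condition turns out to force the selected predictors to be uncorrelated with the others. Random signs and a count of cubes can then replace the asymptotic theory of kernel regression.

We assume elliptical predictors with bounded fourth moments, a nondegenerate adjustment variable, and a regular kernel that is nonnegative or has bounded absolute weight sums. If the cross-covariance matrix is estimated at rate $n^{-\varsigma}$, the claimed limit holds for every $\varsigma>c_1/2$. This covers their condition $\varsigma>1/4$ when $c_1\le 1/2$. For every $\varsigma\le c_1/2$ we give a counterexample.

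*Keywords.* Dantzig selector, elliptical symmetry, kernel smoothing, partially linear model.

*AMS subject classification:* 62F12, 62G05, 62J05.

*Running head.* Normality after re-modeling.

## 1. Introduction

We study the linear model $Y=\beta^\top X+\varepsilon$ when $p$ far exceeds $n$, a few coefficients are large, and the others are small but possibly nonzero. Variable selection retains the large coefficients $\theta$ and moves the rest into the error. This raises the following question.

- Can $\theta$ still be estimated at rate $n^{-1/2}$, with a centered normal limit?

Lin, Zhu and Gai (2011), henceforth LZG, select variables by the Dantzig selector (Candès and Tao 2007) and then fit a partially linear model with an estimated adjustment variable. Their main result, Theorem 3.3, asserts that the resulting estimator is asymptotically normal. Its proof is in a separate supplement, which we have not seen. An earlier version (Lin, Zhu and Gai 2010) appeals to the theory of Härdle, Liang and Gao (2000). A later version (Lin, Zhu and Gai 2016) uses a different adjustment variable and is not treated here.

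The established route to such results goes through bias and variance rates for kernel estimates (Robinson 1988; Speckman 1988). Estimated covariates require a further expansion (Li and Wooldridge 2002; Mammen, Rothe and Schienle 2012). Selection is usually handled by restricted eigenvalues (Bickel, Ritov and Tsybakov 2009). We replace these tools by three observations.

1. The hypotheses force the selected and omitted predictors to be uncorrelated.
2. Elliptical symmetry then turns the terms to be bounded into sums with independent random signs.
3. The norms of the smoothing matrix that enter these sums can be bounded by counting cubes.

No regression function is approximated at any stage. We therefore do not need the restricted eigenvalue inequality of LZG, their smoothness condition, the vanishing moments of the kernel, or homoscedasticity of the adjusted model.

The theorem cannot be proved in the generality printed. Its rate condition $\varsigma>1/4$ must become $\varsigma>c_1/2$, which is weaker when $c_1<1/2$ and stronger when $c_1>1/2$. Signed kernels need some restriction, since otherwise the estimator may be undefined. Ellipticity cannot be relaxed to the linearity condition that LZG offer as an alternative. Examples establish all three points. We also impose regularity conditions that LZG leave unstated: the kernel is Lipschitz, decays quadratically and does not vanish at the origin, and the adjustment variable has a bounded, nondegenerate covariance matrix. We do not claim that these are the weakest possible.

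Several devices are borrowed. Working with norms of the smoothing matrix follows Speckman (1988). The count of cubes adapts the covering arguments of Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Rounding a preliminary estimator is Le Cam's (1960) device. The selection argument is close to Lounici (2008), and the corrected exponential moment in Lemma A1 is in the style of Catoni (2012).

Section 2 recalls the selection step. Section 3 defines the estimator and states the results, and Section 4 gives the counterexamples. The Appendix contains the proofs.

## 2. A brief review of the selection step

For each $n$ we observe $n$ independent copies of $(X,Y)$, where
$$Y=\beta^\top X+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma^2>0. \tag{2.1}$$
The marginal law of $\varepsilon$ does not depend on $n$, and no higher moment of $\varepsilon$ is assumed.

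Let $I=\{1,\dots,q\}$, with $q$ fixed, index the large coefficients. Split $\beta=(\theta^\top,\gamma^\top)^\top$ and $X=(Z^\top,U^\top)^\top$ accordingly. Then
$$Y=\theta^\top Z+u+\varepsilon,\qquad u=\gamma^\top U. \tag{2.2}$$
Bold letters denote sample arrays with $n$ rows, and $C$ denotes constants independent of $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The Dantzig selector is any
$$\tilde\beta^D\in\arg\min\{\|\beta'\|_1:\ \|\mathbf X^\top(\mathbf Y-\mathbf X\beta')\|_\infty\le n\lambda\}.$$
Its coordinates outside $I$ form $\tilde\gamma^D$. The selected set is $\tilde I=\{j:|\tilde\beta^D_j|\ge\tau_n\}$.

## 3. Re-modeling and inference

**3.1 Identifiability.** Fix $d\ge1$ and $0<c_1<1$. Put
$$Z^\star=(Z^\top,U^{(1)},\dots,U^{(d)})^\top,\qquad \rho=n^{(c_1-1)/2}.$$
We assume the following.

- **(A0)** $\log p\sim k_0^2n^{c_1}$, $\min_j|\theta_j|\ge c\rho$ and $\|\gamma\|_1\le c_2\rho$. The tuning parameters are $\lambda=b\sigma\sqrt{\log p/n}$ and $\tau_n=c\rho/2$. Here $b>\sqrt2$, and $m=k_0bq\sigma$ satisfies $0<c_2<m<c/8$.
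- **(A1)** $X$ is elliptically distributed, $\operatorname{Cov}(Z^\star)=I_{q+d}$, and $E(X^{(j)})^2=1$ and $E(X^{(j)})^4\le C$ for all $j$.

The conditions of LZG imply (A0), since they require $m>72c_2/51$ and $c=4m+4\sqrt{m^2+3mc_2/8}$.

For convenience, LZG take the diagonal of $\mathbf X^\top\mathbf X/n$ to be exactly one. With independent, identically distributed rows this forces $|X^{(j)}|=1$, which is incompatible with an elliptical $Z^\star$. Their sample conditions on the design must therefore be read asymptotically. In (A1) we keep only the two moment conditions that the normalization implies. Note that (A1) gives $EZ=0$.

**Lemma 3.1** *Assume (A0), (A1) and $\operatorname{Cov}(U,Z)=0$. Then $P(\tilde I=I)\to1$ and $\|\tilde\gamma^D\|_1=O_p(\rho)$.*

The next subsection shows that the covariance assumption holds automatically.

**3.2 Re-modeling.** Let $\Sigma=\operatorname{Cov}(U,Z^\star)$ have rank $r$, and let the rows of $A$ be its $r$ leading right singular vectors. For a given vector $\alpha$, define
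$$V=\begin{pmatrix}\alpha^\top U\\ AZ^\star\end{pmatrix},\qquad g(V)=E(u\mid V),\qquad \xi=u+\varepsilon-g(V).$$
The adjusted model is $Y=\theta^\top Z+g(V)+\xi$. Put $\sigma_V^2=\operatorname{Var}(\xi)$. The identifiability condition of LZG is
$$S=E\{(Z-E(Z\mid V))(Z-E(Z\mid V))^\top\}>0. \tag{3.1}$$

**Lemma 3.2** *Under (A1) and (3.1), we have $r=d$ and $A=(0,A_2)$ with $A_2$ orthogonal. Moreover $\operatorname{Cov}(U,Z)=0$ and $S=I_q$. If (A0) also holds, then $\sigma_V^2\to\sigma^2$.*

**3.3 Estimation.** Let $\hat\Sigma$ be any function of $\mathbf X$ such that
$$\|\hat\Sigma-\Sigma\|=O_p(n^{-\varsigma})\qquad\text{for some }\varsigma>0. \tag{3.2}$$
No sample splitting is assumed. Let the rows of $\hat A$ be the $r$ leading right singular vectors of $\hat\Sigma$, and define $\hat V$ by substituting $\hat A$ for $A$. For a kernel $K$ and a bandwidth $h$, put
$$K_{ij}=\prod_{l=1}^{r+1}K\Big(\frac{\hat V_j^{(l)}-\hat V_i^{(l)}}h\Big),\qquad L_{ij}=\frac{K_{ij}}{\sum_lK_{il}},\qquad G=(I_n-L)^\top(I_n-L).$$
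In matrix form, the estimator of LZG is
$$\hat\theta=(\mathbf Z^\top G\mathbf Z)^{-1}\mathbf Z^\top G\mathbf Y. \tag{3.3}$$
In practice it is computed with $\tilde I$ in place of $I$. By Lemmas 3.1 and 3.2, the two versions agree with probability tending to one.

**3.4 Asymptotic normality.** The regularity conditions are as follows.

- **(A2)** The eigenvalues of $\operatorname{Cov}(V)$ lie in $[1/C,C]$.
- **(A3)** $K$ is Lipschitz, $K(0)\ne0$ and $|K(t)|\le C/(1+t^2)$. The bandwidth satisfies $h\asymp n^{-1/(2k+r+1)}$ for some fixed $k\ge1$.
- **(A4)** $\Lambda=\max_i\sum_j|L_{ij}|$ is $O_p(1)$, where $\Lambda=\infty$ if $L$ is undefined.

Under (A3), every nonnegative kernel has $\Lambda=1$. This includes the Gaussian kernel used by LZG. For signed kernels, (A4) is a real restriction, of the type used by Stone (1977).

**Theorem 3.3** *Assume (A0)–(A4), (3.1) and (3.2). Then*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^nZ_i\varepsilon_i+O_p(n^{c_1/2-\varsigma})+o_p(1). \tag{3.4}$$
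*If $\varsigma>c_1/2$, it follows that*
$$\sqrt n(\hat\theta-\theta)\stackrel D\longrightarrow N\big(0,\ \lim\sigma_V^2S^{-1}\big)=N(0,\sigma^2I_q).$$
*In particular, this limit holds when $\Sigma$ is known, and when $\varsigma>1/4$ and $c_1\le1/2$.*

**Remark 3.1.** LZG justify $\varsigma>1/4$ by the tapering estimator of Cai, Zhang and Zhou (2010). The error bound for that estimator contains the term $\sqrt{\log p/n}\asymp\rho$, so it yields $\varsigma>1/4$ only if $c_1<1/2$. Theorem 3.3 covers this whole range.

**Remark 3.2.** By Lemma 3.2, $n^{-1/2}\mathbf Z^\top\mathbf u$ has mean zero and variance $O(\rho^2)$. Least squares on the selected variables therefore has the same limit. Under these hypotheses the adjustment brings no first-order gain.

**Remark 3.3.** Theorem 3.4 of LZG replaces $\alpha$ by $\tilde\gamma^D$ and assumes that $\tilde\gamma^D$ converges to a fixed nonzero vector. Lemmas 3.1 and 3.2 show that this cannot happen under (A0), (A1) and (3.1). We make no claim about that estimator.

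## 4. Counterexamples

In all three examples, $q=d=1$, $\theta=1$, and $\varepsilon\sim N(0,1)$ is independent of $X$. The constants in (A0) may be any that LZG allow.

Each design has only three or four distinct predictors, and $Z$ is uncorrelated with the others. Thus the diagonal of $\mathbf X^\top\mathbf X/n$ tends to one. Also $\|\mathbf Xl\|^2/n\ge(1-o_p(1))\|l_I\|^2$ uniformly in $l$, so the restricted eigenvalue inequality of LZG holds with probability tending to one. In each example $\max_j|\gamma_j|=o(\rho)$, as they require.

**Example 1. The condition $\varsigma>c_1/2$ is sharp.** Let $Z,U^{(1)},U^{(2)}$ be independent standard normal variables, and let $U^{(j)}=U^{(2)}$ for $j\ge3$. Spread $\gamma$ evenly over $j\ge2$, so that $u=c_2\rho U^{(2)}$. Take $\alpha^\top U=U^{(1)}+U^{(2)}$ and $K(t)=\frac34(1-t^2)_+$. Then (A0)–(A4) and (3.1) hold, $g$ is linear, and $\xi=\varepsilon$.

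The only nonzero row of $\Sigma$ is $(0,1)$. Define $\hat\Sigma$ by changing this row to $(\delta,1)$, where $\delta=n^{-\varsigma}$. Then
$$u=c_2\rho(\delta Z+w),\qquad w=\hat V^{(1)}-\sqrt{1+\delta^2}\,\hat V^{(2)}.$$
Write $Z=Z'+w'$, where $Z'$ is centered and independent of $\hat V$, and $w'$ is linear in $\hat V$ with coefficients $O(\delta)$.

Since $K$ is nonnegative with compact support, the entries of $(I_n-L)\mathbf w$ are $O(h)$ and those of $(I_n-L)\mathbf w'$ are $O(\delta h)$. Lemma A2 gives $\|L\|\le C$. Conditioning on $\hat{\mathbf V}$, we obtain $\mathbf Z^\top G\mathbf w=O_p(\sqrt n\,h+n\delta h^2)$. Formula (A.8) of the Appendix now gives
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_iZ_i\varepsilon_i+(c_2+o_p(1))\,n^{c_1/2-\varsigma}+o_p(1).$$
The centered normal limit fails whenever $\varsigma\le c_1/2$, for instance when $c_1=0.8$ and $\varsigma=0.3$.

**Example 2. Signed kernels need a restriction.** Keep the same model, but take $\hat A=A$ and $\alpha^\top U=U^{(2)}$, so that $V\sim N(0,I_2)$. Choose an even Lipschitz kernel supported in $[-3,3]$ that equals $1$ on $[0,1/8]$ and $-1$ on $[7/8,9/8]$. Its values on $[2,3]$ can be adjusted to give it integral one and any even order $k$.

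Suppose that $(V_j-V_i)/h$ is within $1/8$ of $(1,0)$ and that no third point is within $3h$ of $V_i$, both in the maximum norm. Then $\sum_lK_{il}=1-1=0$.

Place $N$ disjoint squares of side $10h$ on the circle where the density of $V$ equals $1/(nh^2)$. This circle has radius of order $\sqrt{\log n}$, so the density is $(1+o(1))/(nh^2)$ throughout the squares. The rescaled samples in the squares therefore converge to independent unit-rate Poisson processes. Each of these contains the above configuration with a fixed positive probability. Since $N$ is arbitrary, $\hat\theta$ is undefined with probability tending to one.

**Example 3. Linearity cannot replace ellipticity.** For independent random signs $s_1,\dots,s_4$, put
$$Z=\frac{s_1+s_2}{\sqrt2},\quad U^{(1)}=s_3,\quad U^{(2)}=\frac{s_4(1+s_1)}{\sqrt2},\quad U^{(j)}=\frac{s_1-s_2}{\sqrt2}\quad(j\ge3).$$
Then $E(U^{(j)}\mid Z^\star)=0$ for $j\ge2$, so both $E(U\mid Z^\star)$ and $E(U\mid AZ^\star)$ are linear.

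Take $\hat A=A$ and $\alpha^\top U=U^{(2)}$. Then $V$ determines $s_1$, and $S=1/2$. Spread $\gamma$ evenly over $j\ge3$, so that $u=c_2\rho(\sqrt2s_1-Z)$. With the kernel of Example 1 and $h<1$, the matrix $L$ averages over ties in $V$, and $I_n-L$ annihilates $\mathbf s_1$. Hence $\hat\theta-\theta=-c_2\rho+O_p(n^{-1/2})$ even when $I$ is known, and $\sqrt n(\hat\theta-\theta)$ diverges.

## Appendix. Proofs

We use two standard properties of elliptical laws (Cambanis, Huang and Simons 1981).

**(E1)** If $\zeta$ and $\eta$ are uncorrelated affine images of $X$ and $E\zeta=0$, then $(\zeta,\eta)$ and $(-\zeta,\eta)$ have the same law. Indeed, the law of an affine image of $X$ is determined by its mean and covariance.

**(E2)** $X=EX+R\omega$, where $R\ge0$ is independent of $\omega$, $ER^2=1$, and $\omega$ is a linear image of a uniform vector on a sphere. Each $l^\top\omega$ has even moments no larger than those of a centered normal variable with the same variance.

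Under (A1), property (E2) gives
$$Ee^{\omega_j^2/3}\le\sqrt3,\qquad ER^4\le E(Z^{(1)})^4\le C,\qquad E\{l^\top(X-EX)\}^4\le C\{\operatorname{Var}(l^\top X)\}^2.$$
We take $(R,\omega)$ to be conditionally independent of $\varepsilon$ given $X$.

**Proof of Lemma 3.2.** Let $\mathcal R\subset\mathbb R^q\times\mathbb R^d$ be the common row space of $A$ and $\Sigma$. The first $d$ rows of $\Sigma$ are $(0,I_d)$, so $\mathcal R$ contains $\{0\}\times\mathbb R^d$.

If $(s,t)\in\mathcal R$, then $(s,0)\in\mathcal R$, and so $s^\top Z$ is a function of $V$. This gives $s^\top Ss=0$, and (3.1) forces $s=0$. Hence $\mathcal R=\{0\}\times\mathbb R^d$, which proves the claims about $r$, $A$ and $\operatorname{Cov}(U,Z)$.

Now $V$ is a linear function of $U$, so (E1) gives $E(Z\mid V)=0$ and $S=I_q$. Finally,
$$0\le\sigma_V^2-\sigma^2\le\operatorname{Var}(u)\le\|\gamma\|_1^2\to0.\qquad\square$$

The next lemma bounds the noise in the selection step using only two moments of $\varepsilon$.

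**Lemma A1** *Under the conditions of Lemma 3.1,*
$$\|\mathbf X^\top\boldsymbol\varepsilon\|_\infty\le(1+o_p(1))\,\sigma\sqrt{2n\log p},\qquad \max_{j,l}|(\mathbf U^\top\mathbf Z)_{jl}|=O_p(\sqrt{n\log p}).$$

**Proof.** Since $|EX^{(j)}|\le1$, the mean of $X$ contributes $O_p(\sqrt n)$ to both maxima. It remains to bound $\sum_i\omega_{ij}f_i$ in two cases: $f=R\varepsilon$ with $j\le p$, and $f=RZ^{(l)}$ with $j\notin I$. In both cases $E\omega_jf=0$.

Put $\phi(s)=\min(s^2,|s|^3)$. For all real $s$ and $x$,
$$e^{sx-\phi(s)}\le1+sx+\tfrac12s^2x^2+3\phi(s)e^{x^2/4}. \tag{A.1}$$
For $|s|\le1$, this follows from the exponential series and $|x|\le1+x^2/4$. For $|s|>1$, the left side is at most $e^{x^2/4}$, and $1+sx+s^2x^2/2>0$.

Let $t=\sigma^{-1}\sqrt{2\log p/n}$, which tends to zero, and put
$$v=\max_jE\omega_j^2f^2,\qquad \psi=\max_jE\{\phi(tf)e^{\omega_j^2/4}\}.$$
By (A.1) and independence,
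$$E\sum_{j,\pm}\exp\Big\{\pm t\sum_i\omega_{ij}f_i-\sum_i\phi(tf_i)\Big\}\le2p\exp(nt^2v/2+3n\psi).$$
Also $E\sum_i\phi(tf_i)\le n\psi$. Markov's inequality therefore gives
$$t\max_j\Big|\sum_i\omega_{ij}f_i\Big|\le(1+v/\sigma^2)\log p+O_p(1+n\psi). \tag{A.2}$$

For $f=RZ^{(l)}=R^2\omega_l$, (E2) and Hölder's inequality give $v\le C$ and $\psi\le Ct^2$. This proves the second bound.

For $f=R\varepsilon$ we have $v\le\sigma^2$. Split the expectation defining $\psi$ according to whether $\max(R,|\omega_j|)\le M$. This gives
$$\frac\psi{t^2}\le M^2e^{M^2/4}E\{\varepsilon^2\min(1,tM|\varepsilon|)\}+\sigma^2\max_jE\{R^2e^{\omega_j^2/4};\ \max(R,|\omega_j|)>M\}.$$
For fixed $M$, the first term tends to zero by dominated convergence. The second is uniformly small for large $M$, because $R^2e^{\omega_j^2/4}$ is bounded in $L^{4/3}$. Thus $n\psi=o(\log p)$, and (A.2) proves the first bound. $\square$

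**Proof of Lemma 3.1.** Since $b>\sqrt2$, Lemma A1 shows that $\beta$ is feasible with probability tending to one. On that event $\|\tilde\beta^D\|_1\le\|\beta\|_1$. Writing $\Delta=\tilde\beta^D-\beta$, we get
$$\|\tilde\gamma^D\|_1\le\|\Delta_I\|_1+c_2\rho,\qquad\|\Delta\|_1\le2\|\Delta_I\|_1+2c_2\rho,\qquad\|\mathbf Z^\top\mathbf X\Delta\|_\infty\le2n\lambda.$$
By Lemma A1 and Chebyshev's inequality, $\mathbf Z^\top\mathbf X/n=(I_q,0)+o_p(1)$ uniformly over entries. Hence
$$\|\Delta_I\|_1\le2q\lambda+o_p(1)\|\Delta\|_1,$$
and so $\|\Delta_I\|_1\le(2m+o_p(1))\rho$.

With probability tending to one, both $\|\Delta_I\|_1$ and $\|\tilde\gamma^D\|_1$ are then below $3m\rho<\tau_n$. Since $\min_j|\theta_j|\ge2\tau_n$, this implies $\tilde I=I$. $\square$

For a square matrix $H$, let $\|H\|_*$ be the largest of its absolute row sums and absolute column sums. This norm is submultiplicative and invariant under transposition. By Hölder's inequality, $\|Hx\|_s\le\|H\|_*\|x\|_s$ for every $s\ge1$.

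**Lemma A2** *Let $K$ satisfy (A3), and choose $\epsilon>0$ such that $|K|\ge|K(0)|/2$ on $[-\epsilon,\epsilon]$. Let $\hat V_1,\dots,\hat V_n$ be any points for which $L$ is defined. If they occupy $N$ cubes of a grid of side $\epsilon h$, then*
$$\|L\|_*\le C\Lambda,\qquad\|L\|_F^2\le C\Lambda^2N.$$

**Proof.** Let $N_i$ be the number of points in the cube containing $\hat V_i$. Then
$$\Lambda\Big|\sum_lK_{il}\Big|\ge\sum_l|K_{il}|\ge N_i/C,\qquad\text{so}\qquad|L_{ij}|\le\frac{C\Lambda|K_{ij}|}{N_i}. \tag{A.3}$$
Sum over $i$ one cube $Q$ at a time. The decay of $K$ gives
$$\sum_i|L_{ij}|\le C\Lambda\sum_Q\max_{i:\hat V_i\in Q}|K_{ij}|\le C\Lambda.$$
Finally, $\sum_{i,j}L_{ij}^2\le\sum_i(C\Lambda/N_i)\Lambda=C\Lambda^2N$. $\square$

**Proof of Theorem 3.3.** By Lemmas 3.1 and 3.2, it suffices to study (3.3) on the true set $I$. The matrix $L$ depends only on differences of the $\hat V_i$, and $G$ annihilates constants. We may therefore center $U$. With $T=(\alpha^\top U,Z^{\star\top})^\top$, (E2) and (A2) give
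$$E\|T\|^4\le C,\qquad Eu^4\le C\rho^4.$$

*Step 1. The matrices $\hat A$ and $G$.* Write $\hat A=(\hat A_1,\hat A_2)$, where $\hat A_1$ has $q$ columns. We have $\hat A=\hat\Gamma^{-1}\hat P^\top\hat\Sigma$, where $\hat\Gamma$ and $\hat P$ contain the $d$ leading singular values and left singular vectors of $\hat\Sigma$. Since $\Sigma$ contains $I_d$ as a submatrix, $\|\hat\Gamma^{-1}\|\le1+o_p(1)$. Since the first $q$ columns of $\Sigma$ vanish, (3.2) gives $\|\hat A_1\|=O_p(n^{-\varsigma})$.

For any $M\ge1$, the number of occupied cubes satisfies
$$N\le(CM/h)^{d+1}+M^{-2}\sum_i\|\hat V_i\|^2.$$
By (A3), $h^{-(d+1)}=O(n^{1-2k/(2k+d+1)})$. Taking $M=n^{\kappa/2}$ with a small fixed $\kappa>0$ gives $N=O_p(n^{1-\kappa})$. As $G-I_n=L^\top L-L-L^\top$, Lemma A2 yields
$$\|G\|_*=O_p(1),\qquad\|G-I_n\|_F^2=O_p(n^{1-\kappa}). \tag{A.4}$$

*Step 2. Random signs.* For a nonrandom $d\times(q+d)$ matrix $a$, define $V_a$ and $G_a$ by substituting $a$ for $\hat A$. Set $G_a=0$ if a denominator vanishes. Let
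$$Z_a=Z-B_aV_a,\qquad u_a=u-D_aZ_a$$
be the population least squares residuals of $Z$ on $V_a$ and of $u$ on $Z_a$.

Then $Z_a$ is uncorrelated with $(V_a,u_a)$. By (E1), multiplying the rows of $\mathbf Z_a$ by independent random signs does not change the law of $(\mathbf Z_a,\mathbf V_a,\mathbf u_a)$.

Let $\zeta$ be a column of $\mathbf Z_a$, and let $w$ be either $G_a\mathbf u_a$ or a row of $G_a-I_n$. Each such $w$ is a function of $(\mathbf V_a,\mathbf u_a)$. Hoeffding's (1963) inequality for independent signs $s_j$ states that $P(|\sum_js_jx_j|>t\|x\|)\le2e^{-t^2/2}$. Hence
$$(w^\top\zeta)^2\le(\log n)^2\sum_jw_j^2\zeta_j^2 \tag{A.5}$$
except with probability at most $2e^{-(\log n)^2/2}$.

Only polynomially many matrices have all their entries in $n^{-5}\mathbb Z\cap[-1,1]$. With probability tending to one, (A.5) therefore holds for all such $a$ and all the associated $w$ and $\zeta$.

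*Step 3. Rounding.* From now on, let $a=(a_1,a_2)$ be $\hat A$ rounded toward zero to this grid. Since $\max_i\|T_i\|/h=O_p(n^{1/2})$, rounding changes the $K_{ij}$ uniformly by $O_p(n^{-4})$. By (A.3), the denominators of $L$ have modulus at least $1/(C\Lambda)$. The rows of $L$ thus change uniformly by $O_p(n^{-3})$ in $\ell_1$. It follows that $\|G_a-G\|_*=O_p(n^{-2})$, and $G_a$ also satisfies (A.4).

The following covariances are computed for fixed $a$ and then evaluated at the rounded matrix. By Step 1, $a_1=O_p(n^{-\varsigma})$ and $a_2a_2^\top=I_d+o_p(1)$. Thus (A2) shows that $\operatorname{Cov}(V_a)$ and its inverse are $O_p(1)$. Moreover, by Lemma 3.2,
$$\operatorname{Cov}(Z,V_a)=(0,a_1^\top),\qquad\operatorname{Cov}(Z_a,u)=-B_a\operatorname{Cov}(V_a,u).$$
So $B_a=O_p(n^{-\varsigma})$, $\operatorname{Cov}(Z_a)=I_q+o_p(1)$ and $D_a=O_p(\rho n^{-\varsigma})$. Uniformly in $i$,
$$\|Z_i-Z_{a,i}\|+\rho^{-1}|u_i-u_{a,i}|\le O_p(n^{-\varsigma})\,\|T_i\|. \tag{A.6}$$
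In particular, $\|\zeta\|_4=O_p(n^{1/4})$ and $\|\mathbf u_a\|_4=O_p(\rho n^{1/4})$.

Put $H=G_a-I_n$. By (A.5), the Cauchy–Schwarz inequality and (A.4),
$$\|H\zeta\|^2\le(\log n)^2\sum_{i,j}H_{ij}^2\zeta_j^2\le(\log n)^2\,\|H\|_F\,\|H\|_*\,\|\zeta\|_4^2=o_p(n),$$
$$|\zeta^\top G_a\mathbf u_a|\le(\log n)\,\|\zeta\|_4\,\|G_a\|_*\,\|\mathbf u_a\|_4=O_p(\sqrt n\,\rho\log n)=o_p(\sqrt n).$$
Now replace $\mathbf Z_a,\mathbf u_a,G_a$ by $\mathbf Z,\mathbf u,G$, using (A.6) and the operator norm bounds. This gives
$$\|(G-I_n)\mathbf Z\|_F=o_p(\sqrt n),\qquad\mathbf Z^\top G\mathbf u=O_p(\rho n^{1-\varsigma})+o_p(\sqrt n). \tag{A.7}$$

*Step 4. The limit.* The first part of (A.7) gives $\mathbf Z^\top G\mathbf Z/n=I_q+o_p(1)$. Given $\mathbf X$, the vector $\mathbf Z^\top(G-I_n)\boldsymbol\varepsilon$ has mean zero and mean squared norm $\sigma^2\|(G-I_n)\mathbf Z\|_F^2=o_p(n)$. Substituting (2.2) into (3.3), we obtain
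$$\sqrt n(\hat\theta-\theta)=(I_q+o_p(1))\,\frac{\mathbf Z^\top\boldsymbol\varepsilon+\mathbf Z^\top G\mathbf u}{\sqrt n}+o_p(1). \tag{A.8}$$
Since $\rho n^{1/2-\varsigma}=n^{c_1/2-\varsigma}$, the second part of (A.7) proves (3.4).

The vectors $Z_i\varepsilon_i$ are independent and centered, with covariance $\sigma^2I_q$. Their squared norms are uniformly integrable. Indeed, $E(\|Z\|^2\varepsilon^2;\|Z\|>M)\le C/M^2$, while $\|Z\|^2\varepsilon^2\le M^2\varepsilon^2$ when $\|Z\|\le M$. The Lindeberg central limit theorem gives the limit $N(0,\sigma^2I_q)$, and Lemma 3.2 identifies $\sigma^2I_q$ with $\lim\sigma_V^2S^{-1}$. $\square$
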